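# Over-the-Air Model Aggregation at the Capacity of a Single Fading Link, and the Gain from Joint Online Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how fast $N$ devices with individual long-term power budgets can deliver the sum of their local models over a noisy frequency-selective fading channel, when training and transmission may be designed jointly and online. We show that fading and the number of devices need cost almost nothing beyond the weakest single link. Each device represents its model by one of many equivalent integer vectors, chosen to suit its own channel. For every $N$, this uses only local channel knowledge and attains the ergodic capacity of the weakest link up to a gap that vanishes at high signal-to-noise ratio (SNR). If one device is the weakest by an explicit margin, about 0.6 dB for Rayleigh fading at 20 dB, and the server announces which subchannels it uses, we obtain the exact capacity over all joint designs. For many statistically identical devices whose SNR is bounded below, we give an online design that beats every open-loop code. Its gain has the largest possible order, 1/SNR, and does not vanish as $N$ grows. These results carry over to the optimal decay exponent of the training loss in federated least squares.**

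***Index Terms*—Federated learning, over-the-air computation, fading, long-term power constraint, feedback, capacity**

## I. Introduction

In wireless federated learning (FL), the edge server needs the sum of the local models, and a multiple access channel adds signals by itself. Fading obstructs this convenient match. The standard remedy is to invert each channel, so that all models arrive on a common scale. Devices in deep fades must then spend excessive power, drop out, or force everyone to transmit more weakly.

Wang, Liang, Dong, Boudreau, and Abou-Zeid [1] proposed that devices should instead choose what to send according to their current channels, their long-term power budgets, and the server's broadcasts. Their algorithm shrinks the model entries that meet weak subchannels. Its benchmark is the best sequence of models that can itself be sent by channel inversion. This leaves two basic questions. What is the best performance of *any* joint online design? Can such a design outperform *every* code that ignores the broadcasts?

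We address both through the aggregation capacity, the number of nats of the exact sum that can be delivered per channel use. Let $g^n$ be the random SNR of device $n$, and let $C^n$ be the ergodic capacity it would have alone. Our contributions are as follows.

- We propose Channel-Aware Representative Aggregation (CARA), which adapts the representation of a model to the channel and leaves its value unchanged. With local channel state information (CSI) only, it achieves the rate $\min_n\frac12\mathbb E\log g^n$ for every $N$. No joint design exceeds $\min_n C^n$, and the gap vanishes at high SNR (Theorem 1).
- When one device is the weakest by an explicit margin, we prove that the capacity equals $\min_n C^n$ (Theorem 2). The converse allows arbitrary feedback and global noncausal CSI.
- For many identical devices with $g\ge4$, the best open-loop rate tends to $\frac12\mathbb E\log g$ (Theorem 3). We exceed it with a variant, CARA with Noise Probing (CARA-NP), whose gain has optimal order (Theorem 4).
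- We show that the aggregation capacity determines the best loss exponent in federated least squares (Theorem 5).

The results are asymptotic in the number of independently fading subchannels, and our codes are not claimed to be computationally efficient. For identical devices, we determine the order of the feedback gain but not its constant.

Section II reviews earlier work, and Section III gives the model. Sections IV and V present and analyze CARA and CARA-NP. Section VI treats model training, and Section VII concludes.

## II. Related Work

### A. FL with Analog Aggregation

Analog aggregation commonly relies on full or truncated channel inversion [1]–[3]. The resulting weakest-device bottleneck remains an active subject [4]. Jha [5] bounds the convergence of stochastic gradient methods over a static Gaussian channel, and [6] applies lattice codes to FL. These works do not determine the capacity of aggregation under fading.

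### B. Reliable Computation over Fading Channels

With a common static SNR $P$, compute-and-forward achieves $\frac12\log(1/N+P)$ [7]. Finite-field sums can be converted to integer sums [8]. Under fading, equalizing the received powers costs an average of $\frac1N\sum_n1/g^n$ per unit of received power. For independent Rayleigh channels, this cost diverges as $N$ grows. The closest works, [9] and [10], obtain nonvanishing rates by selecting a subset of devices for each channel use according to their gains. CARA serves all devices at once and approaches the full single-link capacity.

CARA is built from known tools. Selecting a codeword to match a known state is due to Gelfand and Pinsker [11]. Nested linear versions appear in [12], [13], and Lemma 2 below is a version of that technique, proved by random binning as in [14]. The scaling in Theorem 2 follows [7], [15], [16], whose formulas cover its static special case. To our knowledge, the fading capacity results are new.

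### C. Feedback and Converse Methods

Feedback is known to help computation over an erasure multiple access channel [17] and in a two-receiver network [18]. CARA-NP uses a different mechanism, in which no device decodes another. It combines Körner–Marton syndrome queries [19] with von Neumann's method of producing unbiased bits [20]. The proof of Theorem 3 uses an auxiliary receiver in the sense of [21], and its attenuation of one signal resembles the jamming strategy of [22].

## III. System Model and Problem Formulation

### A. Learning Objective

Device $n$ holds a loss $f^n:\mathbb R^D\to\mathbb R$. The server seeks the minimizer $\mathbf x^\star$ of $f=\sum_nw^nf^n$, where the weights are positive and sum to one. We first study the underlying task of summing quantized local vectors, and return to the loss in Section VI. All logarithms are natural.

### B. Over-the-Air Aggregation

There are $T$ iterations, each with $d$ subchannels, and we write $\ell=Td$. As in [1], devices compensate their channel phases and the server keeps the real part of its signal. After normalization,
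$$y_{t,i}=\sum_{n=1}^N\sqrt{g^n_{t,i}}\,s^n_{t,i}+z_{t,i},\tag{1}$$
where the noises are independent $\mathcal N(0,1)$ variables. Path losses and individual budgets are absorbed into the gains, so the long-term power constraints become
$$\frac1\ell\sum_{t=1}^T\mathbb E\|\mathbf s^n_t\|^2\le1+o(1),\qquad\forall n.\tag{2}$$
Unless stated otherwise, limits are taken as $d\to\infty$ with $N$ and $T$ fixed.

**Assumption 1.** The vectors $(g^1_{t,i},\dots,g^N_{t,i})$ are i.i.d. over $(t,i)$ and independent of the noise, and $\mathbb E|\log g^n|<\infty$.

After each iteration, the server may broadcast anything it knows without error. All terminals share randomness. Under *local CSI*, each device learns its own $d$ gains at the start of each iteration, and the server learns none. Under *full CSI*, everyone knows all gains in advance.

### C. Problem Formulation

Device $n$ holds an integer $W^n\in\{0,\dots,\lceil e^{\ell R}\rceil-1\}$, and the server wants $S=\sum_nW^n$. This includes vector addition, since the entries of a vector can be written as digits in a base large enough to avoid carries.

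A *joint online design* lets each transmission depend arbitrarily on the device's input, its CSI, and all previous broadcasts. The rate $R$ is achievable if, for some $T$, there are designs that satisfy (2) and have vanishing error probability, both uniformly over the inputs.

Let $C$ and $\bar C$ be the suprema of achievable rates under local and full CSI. Let $C_{\rm ol}$ and $\bar C_{\rm ol}$ be the corresponding values for *open-loop* designs, which ignore the broadcasts. Define
$$G^n=\tfrac12\mathbb E\log g^n,\qquad C^n=\max_{u(\cdot)\ge0,\ \mathbb Eu(g^n)\le1}\tfrac12\mathbb E\log\big(1+g^nu(g^n)\big).\tag{3}$$
The latter is the water-filling capacity of link $n$ [23].

## IV. Channel-Aware Representative Aggregation (CARA)

### A. CARA Algorithm

CARA is specified by a *signaling rule* for one subchannel. Device $n$ observes a state $\sigma^n$, normally its gain. The rule gives the law of an integer $K^n$ conditioned on $\sigma^n$, and a signal $s^n$ that is a function of $(K^n,\sigma^n)$ with $\mathbb E(s^n)^2\le1$. The integers are independent given the states.

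The server has side information $V$ about the gains, normally none, and forms an integer $\hat K$ from its observation. Put $E=\hat K-\sum_nK^n$. We require $\log(1+|K^n|)$ and $\log(1+|E|)$ to be integrable, which makes all their entropies finite.

The maximum of $d$ i.i.d. integrable variables is $o(d)$ in probability. Hence we can choose primes $p\to\infty$ with $\log p=o(d)$ such that all these integers have magnitude below $p/4$ with high probability.

For later use, we also allow a fixed prime $q$. The terminals draw uniformly random matrices $\mathbf A_0,\mathbf A_1$ over $\mathbb F_p$ and $\mathbf A_2$ over $\mathbb F_q$, each with $d$ columns. Their outputs have $d\varrho_0$, $d\varrho_1$, and $d\varrho_2$ nats, up to $o(d)$. Define the additive map
$$F(\mathbf k)=(\mathbf A_0\mathbf k,\mathbf A_1\mathbf k,\mathbf A_2\mathbf k),\qquad\mathbf k\in\mathbb Z^d.$$
Device $n$ has messages $\mathbf m_1^n$ over $\mathbb F_p$ and $\mathbf m_2^n$ over $\mathbb F_q$. It shares an independent uniform dither $\mathbf u^n$ with the server.

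**Algorithm 1** CARA at device $n$

1. Let $\mu^n$ be the product law on $\mathbb Z^d$ given by the rule and the current states.
2. Draw $\mathbf k^n$ from $\mu^n$ conditioned on $F(\mathbf k^n)=\mathbf u^n+(\mathbf 0,\mathbf m_1^n,\mathbf m_2^n)$.
3. Transmit the corresponding signals. Stay silent if the conditioning event is null, or if the energy would exceed $d(1+\epsilon_d)$, where $\epsilon_d\to0$ sufficiently slowly.

**Algorithm 2** CARA at the server

1. Form $\hat{\mathbf k}=\sum_n\mathbf k^n+\mathbf e$.
2. Use the dithers to compute $\mathbf A_0\mathbf e$, and decode $\mathbf e$.
3. Read the message sums from $F(\hat{\mathbf k}-\mathbf e)-\sum_n\mathbf u^n$.

Each device can thus use small integers where its own channel is weak. Since $F$ is additive, the server need not know where those subchannels are.

### B. Performance Bounds of CARA

*1) Rate of a General Signaling Rule:* We start with the standard fact behind syndrome decoding.

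**Lemma 1.** Suppose the server has a list of at most $e^B$ vectors over a finite field that contains $\boldsymbol\xi$ with probability $1-o(1)$. Then an independent uniformly random linear image of $\boldsymbol\xi$ with $B+\omega(1)$ nats determines it with probability $1-o(1)$.

*Proof:* Each other member of the list has the same image with probability $e^{-B-\omega(1)}$. Apply the union bound. ■

In particular, the lemma applies when the conditional self-information of $\boldsymbol\xi$ is at most $B$ with high probability.

**Lemma 2.** Suppose
$$\varrho_0+\varrho_1+\varrho_2<\min_nH(K^n|\sigma^n),$$
and either $\varrho_2=0$ or $\varrho_2<\min_nH(K^n\bmod q\,|\,\sigma^n)$. Then, uniformly over the messages:

(i) The joint law of the states, $F$, and the $\mathbf k^n$ is within $o(1)$ in total variation of the law under which the $\mathbf k^n$ are drawn from $\prod_n\mu^n$ independently of $F$.

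(ii) If also $\varrho_0>H(E|V)$, both message sums are recovered with high probability.

Consequently, every rate below $\min_nH(K^n|\sigma^n)-H(E|V)$ is achievable.

*Proof:* Fix a device. Denote its two conditional entropies by $H$ and $H_q$, and take a small $\epsilon>0$. Let $\mathcal T$ consist of the vectors satisfying
$$\|\mathbf k\|_\infty<p/4,\qquad\mu^n(\mathbf k)\le e^{-d(H-\epsilon)},\qquad\mu^n(\mathbf k+q\mathbb Z^d)\le e^{-d(H_q-\epsilon)}.$$
By the law of large numbers, $\mu^n(\mathcal T)\to1$ in probability.

Let $\mathcal G$ be the codomain of $F$. Distinct members of $\mathcal T$ are distinct modulo $p$. They collide under $F$ with probability $1/|\mathcal G|$, unless they agree modulo $q$, in which case the probability is larger by the factor $e^{d\varrho_2+o(d)}$.

Draw $\mathbf k$ from $\mu^n(\cdot|\mathcal T)$. The chi-square divergence of $F(\mathbf k)$ from the uniform law, averaged over $F$, is therefore at most
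$$\frac{e^{d(\varrho_0+\varrho_1+\varrho_2-H+\epsilon)+o(d)}+e^{d(\varrho_2-H_q+\epsilon)+o(d)}}{\mu^n(\mathcal T)}\longrightarrow0.$$
The second term is absent when $\varrho_2=0$. Thus the image of $\mu^n$ is nearly uniform.

The target in Algorithm 1 is exactly uniform. Replacing it by a sample from the image of $\mu^n$ changes the joint law by $o(1)$, and makes $\mathbf k^n$ a sample from $\mu^n$ independent of $F$. Summing over devices proves (i). By (i) and the law of large numbers, a device stays silent with vanishing probability.

Under the ideal law in (i), the pairs $(e_i,V_i)$ are i.i.d. and independent of $\mathbf A_0$. Lemma 1 gives (ii).

Finally, take $\varrho_2=0$ and write $W^n$ in base $\lfloor p/N\rfloor$. The digit sums do not wrap modulo $p$, and $\log\lfloor p/N\rfloor/\log p\to1$. ■

We will use rounded Gaussian inputs. Write $\operatorname{rd}(x)=\lfloor x+U\rfloor$, with a fresh uniform $U\in[0,1)$. Fix a spacing $\delta>0$. For $v>\delta^2$, let $\mathcal K_\delta(v)$ be the law of $\operatorname{rd}(X/\delta)$ with $X\sim\mathcal N(0,v-\delta^2/4)$. For $v\le\delta^2$, let it be the point mass at zero.

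**Lemma 3.** If $K\sim\mathcal K_\delta(v)$, then $\mathbb EK=0$, $\delta^2\mathbb EK^2\le v$, and
$$H(K)\ge\tfrac12\log\frac{2\pi ev}{\delta^2}-\lambda_\delta(v),\tag{4}$$
where $\lambda_\delta(v)=\delta^2/(4v)$ for $v>\delta^2$, and $\lambda_\delta(v)=\frac12\log(2\pi e)$ otherwise. For any real $\xi$ with $\mathbb E\xi^2\le v$,
$$H(\operatorname{rd}(\xi/\delta))\le\tfrac12\log\Big(2\pi e\Big(\frac v{\delta^2}+\frac13\Big)\Big).\tag{5}$$

*Proof:* Randomized rounding is unbiased and adds variance at most $1/4$. For $v>\delta^2$, we have $H(K)\ge h(X/\delta+U)\ge h(X/\delta)$, which gives (4). For $v\le\delta^2$, the right side of (4) is nonpositive. For (5), add an independent centered uniform variable, of variance $1/12$, and apply the Gaussian maximum-entropy bound. ■

*2) Bounds for Arbitrary Networks:*

**Theorem 1.** For every $N$ and all gain distributions satisfying Assumption 1,
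$$\min_nG^n\le C_{\rm ol}\le C\le\bar C\le\min_nC^n.\tag{6}$$
Moreover, $C^n-G^n\le\mathbb E\log(1+1/g^n)$, which tends to zero as the power budget grows.

*Proof:* Take $K^n\sim\mathcal K_\delta(g^n)$, $s^n=\delta K^n/\sqrt{g^n}$, and $\hat K=\operatorname{rd}(y/\delta)$. Then $E=\operatorname{rd}(z/\delta)$, and Lemma 3 gives
$$H(K^n|g^n)-H(E)\ge G^n-\mathbb E\lambda_\delta(g^n)-\delta^2/6.\tag{7}$$
Apply Lemma 2 and let $\delta\to0$, using bounded convergence.

The upper bound is the cut-set bound. Make $W^n$ uniform, fix the other inputs, and let $\Omega$ contain all gains and all randomness except the channel noise. Given $\Omega$ and the earlier outputs, the other devices' signals are known. Fano's inequality and the chain rule yield
$$\ell R\le\sum_{t,i}\tfrac12\mathbb E\log\big(1+g^n_{t,i}\,\mathbb E[(s^n_{t,i})^2|\Omega]\big)+o(\ell)\le\ell C^n+o(\ell),$$
where the last step uses concavity and (2).

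Finally, the tangent at $u=1$ gives
$$\log(1+gu)\le\log(1+g)+(u-1)+\frac1{1+g}.$$
Take expectations and use $1/(1+g)\le\log(1+1/g)$. The resulting gap tends to zero by dominated convergence. ■

**Corollary 1.** Under Rayleigh fading with smallest mean SNR $P$, we have $\bar C-C_{\rm ol}=O(P^{-1}\log P)$ as $P\to\infty$. There is also an absolute $c>0$ such that $C_{\rm ol}\ge c\bar C$ for every $P$ and $N$.

*Proof:* The first claim follows from Theorem 1. For the second, stronger devices can reduce their power, so assume that all means equal $P$. By the first claim and monotonicity in power, it suffices to consider $P\to0$.

Define $\tau$ by $e^{-2\tau}=P/24$. Let $K$ be Bernoulli$(e^{-\tau})$ when $g\ge P\tau$, and zero otherwise. Send $s=\delta K/\sqrt g$ with $\delta^2=24\tau$, so that $\mathbb Es^2\le1$.

Rounding $y/\delta$ to the nearest integer gives $\mathbb E|E|=O(e^{-3\tau})$, and hence $H(E)=O(\tau e^{-3\tau})$. Since $H(K|g)\ge\tau e^{-2\tau}$, Lemma 2 achieves $(1-o(1))\frac P{48}\log\frac1P$.

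Conversely, $\log(1+gu)\le\lambda u+\log^+(g/\lambda)$ for every $\lambda>0$. Taking $\lambda=P\log(1/P)$ shows that $\bar C=O(P\log(1/P))$. ■

*3) Exact Capacity:* We now close the gap in (6) when the network has a weakest device, say device 1. Let $\theta=(\nu g^1-1)^+$ be its received SNR under water-filling, where $\nu$ solves $\mathbb E[\theta/g^1]=1$. Then $C^1=\frac12\mathbb E\log(1+\theta)$. Put $a=\Pr\{\theta>0\}$.

**Theorem 2.** Suppose the gains are independent across devices and
$$\mathbb E\log g^n\ge\log a+\mathbb E\Big[\log\frac{(1+\theta)^2}\theta\,\Big|\,\theta>0\Big],\qquad\forall n\ne1.\tag{8}$$
Then, for any number of devices,
$$\bar C=C^1.$$
To achieve this rate, it suffices that the devices have local CSI and that the server knows the current gains of device 1 and announces the subchannels on which $\theta>0$.

*Proof:* Theorem 1 gives the converse. For achievability, include the announced flag in each state, and set $V=g^1$. Where $\theta=0$, set every $K^n$ and $\hat K$ to zero. Elsewhere, put $v=(1+\theta)^2/\theta$ and use
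$$K^1\sim\mathcal K_\delta(v),\quad s^1=\frac\theta{1+\theta}\,\frac{\delta K^1}{\sqrt{g^1}},\qquad K^n\sim\mathcal K_\delta(g^n/a),\quad s^n=\frac{\delta K^n}{\sqrt{g^n}}\quad(n\ne1).$$
Device 1 spends at most $\mathbb E[\theta/g^1]=1$. Every other device spends at most $a\cdot a^{-1}=1$.

With $\hat K=\operatorname{rd}(y/\delta)$, we have $E=\operatorname{rd}(\xi/\delta)$, where
$$\xi=z-\frac{\delta K^1}{1+\theta},\qquad\mathbb E[\xi^2|g^1]\le1+\frac1\theta.$$
Condition (8) ensures the required logarithmic moments. By Lemma 3 and (8), as $\delta\to0$,
$$\min_nH(K^n|\sigma^n)\ge\frac a2\,\mathbb E\Big[\log\frac{2\pi ev}{\delta^2}\,\Big|\,\theta>0\Big]-o(1),$$
$$H(E|V)\le\frac a2\,\mathbb E\Big[\log\frac{2\pi e(1+1/\theta)}{\delta^2}\,\Big|\,\theta>0\Big]+o(1).$$
Since $v/(1+1/\theta)=1+\theta$, the difference of the right sides tends to $C^1$. Lemma 2 completes the proof. ■

**Remark 1.** Under Rayleigh fading with means $P^n$, the variable $\theta$ conditioned on $\theta>0$ is exponential with mean $\nu P^1$. Condition (8) becomes
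$$P^n/P^1\ge a\nu\exp\big(2\,\mathbb E[\log(1+1/\theta)\mid\theta>0]\big).$$
This margin is about 2.9, 0.6, and 0.1 dB when $P^1$ is 10, 20, and 30 dB. It does not depend on $N$, although with many devices almost every subchannel is in a deep fade for some of them.

## V. CARA with Noise Probing

We next consider the opposite case, in which all devices are tied.

**Assumption 2.** All gains have a common distribution, with $g\ge4$ almost surely and $\mathbb Eg<\infty$.

Write
$$G=\tfrac12\mathbb E\log g,\qquad\Gamma=e^{2G},\qquad\kappa=\mathbb E[g]\,\mathbb E[1/g]\ge1.$$
For a static channel, $\Gamma$ is the SNR and $\kappa=1$. Water-filling now uses every subchannel, so (6) gives
$$\bar C\le G+\tfrac12\log(1+\mathbb E[1/g])\le G+\frac\kappa{2\Gamma}.\tag{9}$$

### A. CARA-NP Algorithm

CARA pays in advance for identifying the noise vector $\mathbf e$. With broadcasts, the server can ask about it afterward. In a *query*, the server announces a matrix $\mathbf B$ over a prime field, and the devices aggregate $\mathbf B\mathbf k^n$ by a fresh run of CARA. Subtracting the result from $\mathbf B\hat{\mathbf k}$ reveals $\mathbf B\mathbf e$. The cost of a query is the number of nats in its answer.

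The server chooses its queries so that long stretches of the noise are known up to a single sign. Each remaining sign then affects many coordinates, and a low-power analog transmission can measure many such signs at once.

Choose a power of two $M\in[8\kappa\Gamma,16\kappa\Gamma)$ and a prime $Q\in[32\sqrt{\kappa\Gamma},64\sqrt{\kappa\Gamma}]$. For a block of $m$ subchannels, set
$$\delta=\frac2Q,\qquad\gamma^2=\frac{1.9}{M\kappa},\qquad r=\Big\lfloor\frac m{7M}\Big\rfloor.$$

**Algorithm 3** CARA-NP

1. Send payload on $m$ subchannels using the rule of Theorem 1, with spacing $\delta$ and $\varrho_0=\varrho_2=0$. The server holds $\hat{\mathbf k}=\sum_n\mathbf k^n+\mathbf e$.
2. Learn $\mathbf e\bmod Q$ by a query over $\mathbb F_Q$. Within each residue class, group consecutive subchannels into disjoint pairs $(i,i')$.
3. Learn all sums $\tau_i=e_i+e_{i'}$ by a query over $\mathbb F_p$. When $\tau_i$ is odd, write $e_i-e_{i'}=Qb_i\rho_i$, with $b_i\in\{\pm1\}$ and $\rho_i\equiv1\pmod4$. Let $\bar\rho_i=\mathbb E[\rho_i|\tau_i]$.
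4. Divide the first $r(M-1)$ odd pairs into $r$ groups. Split each group into chains of lengths $1,2,4,\dots,M/2$. Let $c(i)$ be the first pair in the chain of $i$. Learn every product $b_ib_{c(i)}$ by a query over $\mathbb F_2$.
5. For each group, use one subchannel, on which device $n$ sends $\xi^n/\sqrt{g^n}$ with
$$\xi^n=\sum_{i\text{ in the group}}\frac{\gamma\,b_ib_{c(i)}}{2\bar\rho_i}\,\delta\,(k_i^n-k_{i'}^n).\tag{10}$$
6. Using these outputs, learn the first sign of every chain by a query over $\mathbb F_2$.
7. Learn the rest of $\mathbf e$ by a query over $\mathbb F_p$, and recover the payload sum.

Steps 4 and 6 are valid linear queries. Indeed, $2e_i\equiv\tau_i+Qb_i\pmod4$, so $b_i$ is a known bijective function of the parity of $e_i$.

### B. Performance Bounds of CARA-NP

*1) Bound for Open-Loop Designs:* We first establish the benchmark that CARA-NP must beat.

**Theorem 3.** Under Assumptions 1 and 2, for $N\ge2$,
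$$G\le C_{\rm ol}\le\bar C_{\rm ol}\le G+\frac{\log[(1+N)(1+N^2\mathbb Eg)]}{2N}+\frac1{2(N-1)}.\tag{11}$$

*Proof:* Only the last inequality needs proof. Make the inputs independent and uniform, and condition all entropies on $\Omega$, defined as in Theorem 1. The received signal $X^n\in\mathbb R^\ell$ of device $n$ is a function of $(W^n,\Omega)$. Write $\mathbb E[(X^n_j)^2|\Omega]=g^n_ju^n_j$ and $Y=\sum_nX^n+Z$. Fano's inequality gives $H(S|Y)=o(\ell)$.

Fix $n$. Since $g_j^n\ge4$, we can choose $\beta_j$ with $\beta_j(1-\beta_j)=1/g_j^n$. Define $J=Y-\boldsymbol\beta\circ X^n$, where $\circ$ is the entry-wise product. The pair $(S,W^{-n})$ determines $W^n$, and $(J,W^n)$ determines $Y$. Hence
$$\begin{aligned}\ell R&\le I(W^n;J|W^{-n})+H(S|J)\\&\le I(W^n;J|W^{-n})+I(W^n;J,S)+o(\ell).\end{aligned}\tag{12}$$

Split $Z=Z_0+Z_1$ into independent Gaussian vectors with variances $1/N$ and $1-1/N$. Let $Y_0=\sum_kX^k+Z_0$, so that $J=Y_0+(Z_1-\boldsymbol\beta\circ X^n)$. The Gaussian maximum-entropy bound gives
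$$I(W^n;J|W^{-n})\le\sum_j\tfrac12\mathbb E\log\big(1+(1-\beta_j)^2g^n_ju^n_j\big),$$
$$I(W^n;J,S)\le I(W^n;Y_0,S)+\sum_j\tfrac12\mathbb E\log(1+\beta_j^2g^n_ju^n_j)+\frac\ell{2(N-1)}.$$

The sum of the two logarithms is concave in $u$ and equals $\log(gu+(1-u)^2)$. Its tangent at $u=1$ is $\log g+u-1$. By (2) and (12),
$$\ell R\le\ell G+I(W^n;Y_0,S)+\frac\ell{2(N-1)}+o(\ell).\tag{13}$$

Independence of the inputs and $H(S|Y_0)\le H(S|Y)$ imply
$$\sum_nI(W^n;Y_0,S)\le\sum_j\tfrac12\mathbb E\log\Big(1+N\sum_ng^n_ju^n_j\Big)+o(\ell).$$
The argument of the logarithm is at most $(1+N\sum_ng^n_j)(1+\sum_nu^n_j)$. Apply Jensen's inequality to each factor and average (13) over $n$. ■

*2) Bound for the Rate of CARA-NP:* The entries of $\mathbf e$ are i.i.d. copies of $E=\operatorname{rd}(z/\delta)$ and are independent of all $\mathbf k^n$. We analyze the pairs and signs as functions of $\mathbf e$. They agree with the server's versions whenever its queries succeed.

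**Lemma 4.** With high probability, there are more than $m/7$ odd pairs. Conditioned on all residues and pair sums, the variables $b_i$ and $\rho_i$ are mutually independent, and each $b_i$ is uniform. Moreover, $\bar\rho_i\ge0.99$, $\operatorname{Var}\rho_i\le0.006$, and the fourth moments of the $\rho_i$ are uniformly bounded.

*Proof:* Let $\varphi$ be the density of $z/\delta$. Then $\Pr\{E=x\}=\psi(x)$, where $\psi(x)=\mathbb E\varphi(x+U')$ and $U'\in[-1,1]$ is the difference of two independent uniform variables. Since $Q\delta=2$, Poisson summation gives
$$\big|2Q\Pr\{E\equiv x\bmod2Q\}-1\big|\le2\sum_{j\ge1}e^{-\pi^2j^2/8}<0.6.$$
Within each residue class modulo $Q$, both parities therefore have probability at least $1/5$. A pair is odd with probability at least $8/25$. Thus there are at least $(0.16-o(1))m$ odd pairs with high probability.

Given the residues and sums, different pairs are independent. For an odd pair, the probability of $(b,\rho)$ is proportional to
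$$\psi\Big(\frac{\tau+Q\rho}2\Big)\,\psi\Big(\frac{\tau-Q\rho}2\Big).$$
This does not depend on $b$, which proves the independence and uniformity claims.

Differentiation shows that $(\log\psi)''$ equals $-\delta^2$ plus $\delta^4$ times the variance of a tilted law of $U'$. As $\delta\le1/32$, it is at most $-0.999\delta^2$. The displayed product is even in $\rho$, so
$$\Pr\{\rho=j\mid\tau\}\le e^{-0.999(j^2-1)},\qquad j\equiv1\pmod4.$$
This bounds all moments and gives $\mathbb E[(\rho-1)^2|\tau]<0.006$. Since $\rho$ is an integer, it also gives $|\bar\rho-1|<0.006$. ■

**Lemma 5.** Step 5 uses average power less than one per subchannel. After it, Step 6 costs at most $\frac r2\log(4M\kappa)+o(m)$ nats.

*Proof:* By Lemma 2(i), we may treat the entries of $\mathbf k^n$ as i.i.d., with mean zero and $\delta^2\mathbb E(k^n_i)^2\le\mathbb Eg$. The coefficients in (10) depend only on $\mathbf e$, and the gains in Step 5 are fresh. Hence
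$$\mathbb E\frac{(\xi^n)^2}{g^n}\le\frac{M\gamma^2}{4(0.99)^2}\cdot2\,\mathbb E[g]\,\mathbb E[1/g]<0.97.$$
Groups are disjoint and the coefficients are bounded, so the law of large numbers applies to the energy. A device can therefore stay silent whenever it would exceed its budget, at a vanishing cost in error probability.

Since $\mathbf e=\hat{\mathbf k}-\sum_n\mathbf k^n$, subtracting the received signal from the value of (10) at $\hat{\mathbf k}$ gives
$$\gamma\sum_{l=0}^{\log_2M-1}2^lb_{[l]}+\gamma\sum_ib_{c(i)}\Big(\frac{\rho_i}{\bar\rho_i}-1\Big)-z,\tag{14}$$
where $b_{[l]}$ is the first sign of the chain of length $2^l$.

The first term of (14) takes $M$ distinct values with spacing $2\gamma$. By Lemma 4, the rest has mean zero and variance at most $1+0.006M\gamma^2/0.99^2<1.015$. These errors are conditionally independent across groups and have bounded fourth moments. Their vector thus has norm at most $\sqrt{1.02r}$ with high probability.

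Surround each grid point within that distance of the observation by a cube of side $2\gamma$. Comparing volumes, and using $\gamma<0.244$, bounds the number of such points by
$$\Big(\frac{2\pi e(\sqrt{1.02}+\gamma)^2}{4\gamma^2}\Big)^{r/2}\le(4M\kappa)^{r/2}.$$
Lemma 1 finishes the proof. ■

**Theorem 4.** Under Assumptions 1 and 2, for every $N$,
$$G+\frac1{200\,\kappa\,(10+\log\kappa)\,\Gamma}\le C\le\bar C\le G+\frac\kappa{2\Gamma}.\tag{15}$$

*Proof:* The upper bound is (9). For the lower bound, we count the costs in Algorithm 3, suppressing $o(m)$ terms.

By the law of large numbers, applied within residue classes for Step 3, the conditional self-informations learned in Steps 2 and 3 concentrate at constants $mH_2$ and $mH_3$. By Lemma 1, these are the costs of the two steps. Step 4 costs $r[(M-1)\log2-\log M]$, and Lemma 5 bounds the cost of Step 6.

After Step 6, the server knows the residues, the pair sums, and $r(M-1)$ conditionally uniform signs. By the chain rule for self-information, Step 7 costs
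$$m\big(H(E)-H_2-H_3\big)-r(M-1)\log2.$$
The total query cost is therefore at most
$$mH(E)-\frac r2\log\frac M{4\kappa}.\tag{16}$$

Carry the queries by CARA with a separate, arbitrarily small spacing. As that spacing tends to zero, $H(K\bmod q\,|\,g)\to\log q$ for each fixed $q$. By Lemma 2, every query subchannel can carry arbitrarily close to $G$ nats in total.

Since $\log Q>G$, the nonbinary queries can use this entire rate. They occupy at most $mH(E)/G$ subchannels. Since $G\ge\log2$, binary queries can use one subchannel per bit, with the remaining $G-\log2$ nats carrying fresh payload. There are at most $r(M-1)$ such bits. Including the $r$ probes, the total number of subchannels satisfies
$$\frac\ell m\le1+\frac17+\frac{H(E)}G\le10+\log\kappa.\tag{17}$$
Here we used $H(E)\le G+\frac12\log\kappa+4.9$, which follows from (5) and the choice of $Q$.

Lemma 3 and $g\ge4$ give $H(K|g)-H(E)\ge G-\delta^2/4$. The total payload is $mH(K|g)+(\ell-m-r)G$ minus the query cost. By (16), it is at least
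$$\ell G+\frac r2\log\frac M{4\kappa\Gamma}-\frac m{Q^2}.\tag{18}$$
Put $x=M/(\kappa\Gamma)\in[8,16)$. On this interval, $x^{-1}\log(x/4)\ge(\log2)/8$. Thus (18) exceeds $\ell G$ by at least
$$\frac m{\kappa\Gamma}\Big(\frac{\log2}{112}-\frac1{1024}\Big)>\frac m{200\kappa\Gamma}.$$
Combining this with (17) gives the claimed rate, with strict slack.

It remains to fit the scheme into iterations. Take $m=T_0d$, and split each step into whole iterations. For a large fixed $T_0$, the slack absorbs this rounding and the small rate backoffs. There are boundedly many runs of CARA, each reliable uniformly over its messages, so the overall error probability vanishes. ■

**Corollary 2.** For every gain distribution satisfying Assumption 2, we have $C>\bar C_{\rm ol}$ for all sufficiently large $N$. When $\kappa$ is bounded, the lower and upper limits of $C-\bar C_{\rm ol}$ as $N\to\infty$ are both $\Theta(1/\Gamma)$.

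*Proof:* Combine (11) and (15). ■

**Remark 2.** A joint online design with only local CSI thus beats every open-loop code, including codes that know all present and future channels. The gain is numerically small, but (15) shows that no design can improve its order. It also occurs without fading, where the many-device open-loop capacity is $\frac12\log P$ for $P\ge4$.

## VI. Extension to Model Training

Consider the least-squares losses $f^n(\mathbf x)=\frac12\mathbf x^\top\mathbf H^n\mathbf x-\langle\mathbf c^n,\mathbf x\rangle$, where $\mu\mathbf I\preceq\mathbf H^n\preceq L\mathbf I$ and $\|\mathbf c^n\|\le1$. Each pair $(\mathbf H^n,\mathbf c^n)$ is private to its device. The dimension $D$, the weights, and the constants $0<\mu\le L$ are fixed.

Call $\eta$ *attainable* if, for some $T$, joint designs satisfying (2) output $\hat{\mathbf x}$ with
$$f(\hat{\mathbf x})-f(\mathbf x^\star)\le e^{-\eta\ell}$$
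with probability tending to one, uniformly over these losses.

**Theorem 5.** The supremum of attainable exponents is $2C/D$ under local CSI and $2\bar C/D$ under full CSI. In particular, it equals $2C^1/D$ in the setting of Theorem 2.

*Proof:* Suppose $\eta$ is attainable, and take $0<R<\eta D/2$. Write $W^n$ as a vector $\mathbf v^n$ of $D$ digits in base $B=\lceil e^{\ell R/D}\rceil$. Set $\mathbf H^n=\mu\mathbf I$ and $w^n\mathbf c^n=c_0\mathbf v^n/B$, where $c_0=\min_nw^n/\sqrt D$. Then
$$\mathbf x^\star=\frac{c_0}{\mu B}\sum_n\mathbf v^n.$$
With high probability, the training error is $O(e^{-\eta\ell/2})=o(1/B)$ in norm, so rounding recovers $S$. Hence $R$ is achievable.

Conversely, take $R>0$ below the capacity. Choose an aggregation design of slightly larger rate and length $\ell_0$, and put $\varepsilon=e^{-\ell_0R/D}$. One run of this design can sum vectors of $D$ integers of magnitude $O(1/\varepsilon)$.

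First use $D$ runs to sum the matrices $w^n\mathbf H^n$, rounded to multiples of $\varepsilon$. This gives $\hat{\mathbf H}=\nabla^2f+O(\varepsilon)$.

Start from $\mathbf x_0=\mathbf 0$, and suppose $\|\mathbf x_{j-1}-\mathbf x^\star\|=O(\varepsilon^{j-1})$. Device $n$ rounds $w^n\nabla f^n(\mathbf x_{j-1})/\varepsilon^j$ to an integer vector. The sum of these vectors is $O(1/\varepsilon)$. It is therefore determined by their residues modulo a known integer of order $1/\varepsilon$, and one run delivers it.

The server obtains $\hat{\mathbf g}=\nabla f(\mathbf x_{j-1})+O(\varepsilon^j)$ and broadcasts $\mathbf x_j=\mathbf x_{j-1}-\hat{\mathbf H}^{-1}\hat{\mathbf g}$. This satisfies $\|\mathbf x_j-\mathbf x^\star\|=O(\varepsilon^j)$.

After a fixed number $k$ of steps, the excess loss is $O(\varepsilon^{2k})$ and $\ell=(k+D)\ell_0$. Every exponent below $\frac k{k+D}\cdot\frac{2R}D$ is thus attainable. Let $k$ grow and $R$ approach the capacity. ■

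## VII. Conclusions

We have bounded the performance of all joint online designs for over-the-air aggregation under long-term power constraints. Adapting the representation of each model to its local channel lets any number of devices approach the ergodic capacity of the weakest link. Under an explicit margin condition, a short announcement from the server makes this capacity exactly achievable. For many identical devices, the server's broadcasts give a strict gain of order 1/SNR over every open-loop code.

The exact feedback capacity for identical devices remains open. It would also be valuable to find efficient codes that realize these rates with a moderate number of subchannels.
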